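# Distributionally Robust Reinforcement Learning with $L_p$ Norms: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clavier et al. [2024] state that a robust Markov decision process (RMDP) with $L_p$ uncertainty of radius $\sigma$ can be learned from $\widetilde O\big(SAB/((1-\gamma)^2\varepsilon^2)\big)$ samples, where $B\asymp1/\max\{1-\gamma,\sigma\}$. **This theorem cannot be proved as stated, because it is false for the Euclidean norm, whatever algorithm is used.** We give a short, self-contained proof of a corrected theorem, in which $B$ becomes $B+\rho B^2$ and $\rho$ bounds the probability mass that the adversary can move. A lower bound shows that the added term is necessary. For $sa$-rectangular total variation sets, we recover the original statement at full strength. For the other unweighted norms it covers, we recover it, up to constants and logarithms, wherever it is true. The same proof handles weighted norms, $s$-rectangular sets and every accuracy level.

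## 1 Introduction

Robust MDPs [Iyengar, 2005, Wiesemann et al., 2013] evaluate a policy against the worst transition kernel near a nominal one. For total variation (TV) balls, Shi et al. [2023] showed that robustness costs no extra samples. The main theorem of Clavier et al. [2024] asserts the same for smooth $L_p$ balls. Its proof extends the scheme of Shi et al., splitting the error into fourteen variance terms and using three total-variance lemmas. We ask:

*Is there a direct proof, and what rate does it give?*

| Uncertainty set | Stated by Clavier et al. [2024] | Theorem 1 below |
|---|---|---|
| $sa$-rectangular, TV | $B$ | $B$ |
| $sa$-rectangular, $L_p$ | $B$ | $B+\min\{1,\sigma S^{1-1/p}\}B^2$ |
| $s$-rectangular, $L_p$ | at most $B$ | $B+\min\{1,\sigma A^{1/p}S^{1-1/p}\}B^2$ |

Table 1: Leading sample complexity for unweighted norms, in units of $SA/((1-\gamma)^2\varepsilon^2)$ and up to logarithms.

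**Main contributions.**

- **A short proof of the upper bound (Theorem 1).** Adding a small multiple of its square to a value function cancels the variance term in a Bellman inequality. This calculation, applied twice, replaces the fourteen terms and three lemmas. The nonlinearity of the robust operator is then controlled by binomial estimates on $O(S^3)$ fixed sets. The proof needs no Hessian bound, no net over dual variables and no separate $s$-rectangular duality.

- **The correction is necessary (Theorem 2).** Inequality (69) of the source treats $C_g\sigma$, which is $\sigma$ for unweighted norms, as a bound on the $L_1$ radius of the ball. That radius can be of order $\min\{1,\sigma S^{1-1/p}\}$. We turn this discrepancy into a lower bound for all algorithms.

Theorem and equation numbers attributed to the source refer to the submitted manuscript of Clavier et al. [2024].

## 2 Problem Formulation: Robust Markov Decision Processes

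**MDPs.** There are $S\ge2$ states, $A$ actions, a known reward $r\in[0,1]^{S\times A}$, a discount $\gamma\in[0,1)$ and a nominal kernel $P$ with rows $P_{s,a}$ in the simplex $\Delta$. Policies are stationary and may be randomized. We write $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$ and $\operatorname{sp}(v)=\max v-\min v$. Squares and inequalities of vectors are coordinatewise.

**Norms.** Fix $1\le p<\infty$ and weights $w_j>0$. Let $\|x\|=(\sum_jw_j|x_j|^p)^{1/p}$, with dual norm $\|\cdot\|_*$, and let $1/q=1-1/p$. Let $\sigma_{\max}$ be the diameter of $\Delta$ in this norm, and fix $0<\sigma\le\sigma_{\max}$.

**Uncertainty sets.** A kernel $Q$ is *admissible around* a kernel $R$ if, at each state $s$, the vector $(\|Q_{s,a}-R_{s,a}\|)_a$ lies in a budget set $\Sigma$. We write $\bar\sigma$ for the largest radius available to one action.

- Under $sa$-rectangularity, $\Sigma=[0,\sigma]^A$ and $\bar\sigma=\sigma$.
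- Under $s$-rectangularity, $\Sigma=\{\tau\ge0:\sum_a\tau_a^p\le A\sigma^p\}$ and $\bar\sigma=\sigma A^{1/p}$.

**Robust Bellman operators.** For $\mu\in\Delta$, let $F_\tau(\mu,v)=\min\{\nu v:\nu\in\Delta,\ \|\nu-\mu\|\le\tau\}$, and set
$$
(T_R^\pi v)(s)=r_\pi(s)+\gamma\min_{\tau\in\Sigma}\sum_a\pi(a|s)F_{\tau_a}(R_{s,a},v).\tag{1}
$$
Both $T_R^\pi$ and $T_R=\max_\pi T_R^\pi$ are monotone $\gamma$-contractions in the supremum norm. The fixed point $V_R^\pi$ of the first is the worst-case value of $\pi$ over admissible kernels. The fixed point of the second is $V_R^\star=\max_\pi V_R^\pi$, and one policy attains this maximum at all states [Iyengar, 2005, Wiesemann et al., 2013]. All these values lie in $[0,1/(1-\gamma)]$.

**Parameters.** Our bounds involve
$$
B=\frac1{\max\{1-\gamma,\ \sigma/\sigma_{\max}\}},\qquad \rho=\min\{1,\bar\sigma\|\mathbf 1\|_*\},\qquad K=B+\rho B^2,\qquad k=\lceil p-1\rceil .
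$$
Note that $K\ge B\ge1$. Since $\|y\|_1\le\|y\|\,\|\mathbf 1\|_*$,
$$
\|\nu-\mu\|\le\bar\sigma\quad\Longrightarrow\quad \mathrm{TV}(\nu,\mu):=\max_E|\nu(E)-\mu(E)|\le\rho.\tag{2}
$$

## 3 Planning in the Empirical Robust MDP

**Sampling.** A generative model supplies $N$ independent draws from each row $P_{s,a}$, and $\widehat P$ is the empirical kernel. We write $V^\pi,V^\star$ for values around $P$, and $\widehat V^\pi,\widehat V^\star$ for values around $\widehat P$. A planner returns any policy $\widehat\pi$ with
$$
\widehat V^\star-\widehat V^{\widehat\pi}\le\varepsilon_{\rm opt}.\tag{3}
$$

**The original claim.** Let $C_g=1/\min_j\|e_j\|$, and let $C_S$ be the supremum over $\Delta$ of the spectral norm of the Hessian of $\|\cdot\|$. Theorem 1 of the source concerns $sa$-rectangular sets with $p\ge2$, $\gamma\ge1/4$ and $\varepsilon\le\max\{1-\gamma,C_g\sigma\}^{-1/2}$. It asserts that $V^\star-V^{\widehat\pi}\le\varepsilon+8\varepsilon_{\rm opt}/(1-\gamma)$ with high probability once, up to logarithms,
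$$
N\gtrsim\frac1{(1-\gamma)^2\max\{1-\gamma,C_g\sigma\}\varepsilon^2}+\frac{C_S\|\mathbf 1\|_*}{(1-\gamma)^2\varepsilon}.\tag{4}
$$
For TV, the second term is omitted. Theorem 3 of the source asserts a bound at least as strong under $s$-rectangularity.

## 4 Theoretical guarantees

### 4.1 Upper and lower bounds

**Theorem 1 (Upper bound).** *Under either rectangularity condition, let $\delta\in(0,1)$ and $L=\log\frac{12S^4AN}{(1-\gamma)\delta}$. With probability at least $1-\delta$, every policy satisfying (3) obeys*
$$
V^\star-V^{\widehat\pi}\le\frac1{1-\gamma}\left(48\sqrt{\frac{KL}N}+\frac{192\,kSBL}N+2\varepsilon_{\rm opt}\right).\tag{5}
$$
*In particular, for any $\varepsilon>0$, the error is at most $\varepsilon+2\varepsilon_{\rm opt}/(1-\gamma)$ once*
$$
N\ge10^4L\left(\frac{B+\rho B^2}{(1-\gamma)^2\varepsilon^2}+\frac{kSB}{(1-\gamma)\varepsilon}\right).\tag{6}
$$

**Theorem 2 (Lower bound).** *Take an unweighted $L_p$ norm and either rectangularity condition. Suppose that $A\ge2$, $\gamma\ge1/2$, $\bar\sigma\le1/2$ and $0<\varepsilon\le2^{-14}/(1-\gamma)$. There are two RMDPs with the same rewards such that, if*
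$$
N\le2^{-30}\frac{\rho B^2}{(1-\gamma)^2\varepsilon^2},\tag{7}
$$
*then every estimator $\widehat\pi$ has $\|V^\star-V^{\widehat\pi}\|_\infty>\varepsilon$ with probability at least $1/4$ in one of them.*

The proofs are in Appendices 9 and 10.

### 4.2 $sa$-rectangular uncertainty sets

For unweighted norms, $C_g=1$ and $\sigma_{\max}=2^{1/p}$. The first term of (4) is therefore $B/((1-\gamma)^2\varepsilon^2)$ within a factor of two. The second term of (6) is at most four times the second term of (4), as shown in Appendix 7. So the only added requirement is the term $\rho B^2$.

- **TV is recovered in full.** For $p=1$, we have $k=0$ and $\rho B\le2$. This gives the original theorem, with no restriction on $\varepsilon$ or $\gamma$.

- **The original theorem fails for $L_2$.** For a large integer $h$, take $\sigma=1-\gamma=1/h$, $S=h^2$, $A=2$, $\varepsilon=h^{-3}$ and $\varepsilon_{\rm opt}=0$. Then $B=C_S=\|\mathbf 1\|_*=h$ and $\rho=1$. Condition (4) asks for $N=\widetilde O(h^9)$, whereas Theorem 2 requires $N>2^{-30}h^{10}$.

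- **For unweighted norms, nothing true is lost.** In the range of Theorem 2, any guarantee with $\delta<1/4$ must pay the added term. In the rest of the source's range, either $\gamma<1/2$, or $\sigma>1/2$, or $2^{-14}/(1-\gamma)<\varepsilon\le(1-\gamma)^{-1/2}$. In each case $B$ is bounded by a universal constant, so the added term is absorbed.

### 4.3 $s$-rectangular uncertainty sets

- **Here the correction is needed even for TV.** For large even $h$, take $p=1$, $S=2$, $A=h/2$, $\sigma=1-\gamma=1/h$ and $\varepsilon=1$. The source's bound is $N=\widetilde O(h^3)$, whereas Theorem 2 requires $N=\Omega(h^4)$.

## 5 Conclusion

Two quantities govern the bound. The span bound $B$ shrinks with the mass that the adversary can send to a single state. The variance cost $\rho B^2$ grows with the total mass it can move. These two masses are comparable for $sa$-rectangular TV balls, but they can be far apart for other $L_p$ balls and for $s$-rectangular sets. We do not determine whether the $1/\varepsilon$ term in (6) is optimal.

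## References

A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410, 2009.

M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.

P. Clavier, E. Le Pennec, M. Geist. Towards minimax optimality of model-based robust reinforcement learning. arXiv:2302.05372, 2023.

P. Clavier, L. Shi, E. Le Pennec, E. Mazumdar, A. Wierman, M. Geist. Near-optimal distributionally robust reinforcement learning with general $L_p$ norms. *NeurIPS*, 2024.

G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research* 30, 2005.

G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275, 2022.

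M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics* 10, 1959.

L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*, 2023. arXiv:2305.16589.

W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research* 38, 2013.

Y. Yang, Y. Chen, Y. Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.

M. Zurek, Y. Chen. The plug-in approach for average-reward and discounted MDPs: optimal sample complexity analysis. arXiv:2410.07616, 2024.

M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## 6 Other related works

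**Standard MDPs.** Lemma 2 is a one-step form of the total-variance argument of Azar et al. [2013], and it is close to the self-bounding argument of Li et al. [2022]. The leave-one-out step is due to Agarwal et al. [2020]. Zurek and Chen [2024] analyze the non-robust plug-in method at all sample sizes, and Zurek and Chen [2026] obtain the non-robust minimax rate up to constants. We claim no novelty for the non-robust case of our argument.

**Robust MDPs.** Lemma 1 and the comparison of nominal and worst-case variances follow Shi et al. [2023]. That paper and Clavier et al. [2023] use leave-one-out arguments for RMDPs. From Clavier et al. [2024] we take two ideas: the dual optimizer has two free parameters, and its empirical center can be replaced at a second-order cost. Lemmas 3 and 4 carry these out through a deterministic upper envelope and level sets.

A rate of the form $\text{span}+\text{radius}\times\text{span}^2$, with a matching lower bound, appears in Yang et al. [2026] for average-reward TV problems whose radii may vary between state-action pairs. Theorem 2 produces the same effect with a single radius, through the shape of the ball. It adapts the two-point instances of Shi et al. by spreading one transition over many states.

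## 7 Discussion of the constants in the original theorem

This section is used only for comparison with (4).

- *Our $1/\varepsilon$ term is no larger in order.* Let $p\ge2$, with arbitrary weights. The norm is minimized over $\Delta$ at $x_j\propto w_j^{-1/(p-1)}$. At this point, the norm and all its first partial derivatives equal $1/\|\mathbf 1\|_*$. The $j$th diagonal entry of the Hessian is therefore $(p-1)(1/x_j-1)/\|\mathbf 1\|_*$. Some $x_j$ is at most $1/S$, so
$$
C_S\|\mathbf 1\|_*\ge(p-1)(S-1)\ge kS/4.
$$
Together with $B\le1/(1-\gamma)$, this gives the comparison in Section 4.2.

- *For weighted norms, $C_g$ also has to be replaced.* Take $S=A=p=2$, $\gamma=\sigma=1/2$ and $w=(\sqrt\varepsilon,2-\sqrt\varepsilon)$. The balls in $\Delta$ are exactly the unweighted ones, so Theorem 2 requires $N=\Omega(\varepsilon^{-2})$ as $\varepsilon\to0$. But $C_g=\varepsilon^{-1/4}$ and $C_S\|\mathbf 1\|_*\le2\|\mathbf 1\|_*^2\le4\varepsilon^{-1/2}$, so (4) asks for only $\widetilde O(\varepsilon^{-7/4})$. This is why $B$ uses $1/\sigma_{\max}$ in place of $C_g$.

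## 8 Preliminaries

Put $\ell=L/N$, and note that $\ell\ge1/N$. Let $\widehat\mu$ be the empirical distribution of $N$ independent draws from $\mu\in\Delta$. Besides Lagrange duality, the upper bound uses only the following scalar inequalities.

**Bernstein's inequality and its empirical version** [Audibert et al., 2009, Theorem 1]. For fixed $v\in[0,1]^S$, with probability at least $1-5e^{-L}$,
$$
|(\widehat\mu-\mu)v|\le\sqrt{2\ell\min\{\operatorname{Var}_\mu v,\operatorname{Var}_{\widehat\mu}v\}}+3\ell.\tag{8}
$$

**The binomial Chernoff bound in square-root form** [Okamoto, 1959]. For a fixed set $E$, with probability at least $1-2e^{-L}$,
$$
\big|\sqrt{\widehat\mu(E)}-\sqrt{\mu(E)}\big|\le\sqrt\ell.\tag{9}
$$

We use the convention $0^0=1$.

## 9 Proof of the upper bound: Theorem 1

### 9.1 Technical lemmas

**Lemma 1 (Span).** *For every kernel $R$ and policy $\pi$, $\operatorname{sp}(V_R^\pi)\le B$.*

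**Lemma 2 (Comparison).** *Let $V\ge0$, $\operatorname{sp}(V)\le B$, $0\le\eta\le1/(4B)$ and $b\ge0$. Suppose that, at every state,*
$$
V(s)\le(T_R^\pi V)(s)+\gamma\eta\sum_a\pi(a|s)\operatorname{Var}_{R_{s,a}}V+b.
$$
*Then $V\le V_R^\pi+(4\eta K+2b)/(1-\gamma)$.*

**Lemma 3 (Supporting hyperplane).** *Fix $v\in[0,1]^S$ and $0<\tau\le\bar\sigma$, and let $G(\nu)=\nu v-F_\tau(\nu,v)$. For each $\nu\in\Delta$ there are $\omega,\lambda\ge0$ such that $g_j=(v_j-\omega-\lambda w_j\nu_j^{p-1})_+$ satisfies*
$$
\nu(g>0)\le\rho\qquad\text{and}\qquad G(\nu')-G(\nu)\le(\nu'-\nu)g\quad\text{for all }\nu'\in\Delta.
$$

**Lemma 4 (Concentration).** *Fix $\mu\in\Delta$ and $v\in\mathbb R^S$, and let $\xi=2\sqrt{\rho\ell}+(4+16kS)\ell$. With probability at least $1-4S^3e^{-L}$, for all $\tau\in[0,\bar\sigma]$,*
$$
|F_\tau(\widehat\mu,v)-F_\tau(\mu,v)|\le\sqrt{2\ell\min\{\operatorname{Var}_\mu v,\operatorname{Var}_{\widehat\mu}v\}}+\xi\operatorname{sp}(v).
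$$

### 9.2 Proof of Theorem 1

If $K\ell>1/16$, the right side of (5) exceeds $1/(1-\gamma)$ and there is nothing to prove. So assume $K\ell\le1/16$, and set
$$
\eta=\sqrt{\ell/K},\qquad b=10\sqrt{K\ell}+48kSB\ell.
$$
Then $\eta B\le\eta K=\sqrt{K\ell}\le1/4$ and $B\ell\le\sqrt{K\ell}/4$.

**First step: concentration at $V^\star$ and $\widehat V^\star$.** For a state $s$ and a number $u$, let $V^{s,u}$ be the fixed point of the contraction that equals $u$ at $s$ and agrees with $T_{\widehat P}$ at all other states. It is independent of the samples drawn at $s$. The distance $D=\|V^{s,u}-\widehat V^\star\|_\infty$ satisfies $D\le\max\{|u-\widehat V^\star(s)|,\gamma D\}$, so $D\le|u-\widehat V^\star(s)|$.

At each pair $(s,a)$, apply Lemma 4 to $V^\star$ and to every $V^{s,u}$ with $u\in\frac1N\mathbb Z\cap[0,\frac1{1-\gamma}]$. There are at most $3SAN/(1-\gamma)$ applications, so all of them hold with probability at least $1-\delta$. We work on this event.

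Let $V\in\{V^\star,\widehat V^\star\}$ and $R\in\{P,\widehat P\}$. At each $(s,a)$, some tested vector $v$ has $\|v-V\|_\infty\le\ell$, and hence $\operatorname{sp}(v)\le2B$ by Lemma 1. Both $F_\tau$ and the standard deviation are 1-Lipschitz in $v$. Thus, for all $\tau\le\bar\sigma$,
$$
\begin{aligned}
|F_\tau(\widehat P_{s,a},V)-F_\tau(P_{s,a},V)|
&\le2\ell+\sqrt{2\ell}\Big(\sqrt{\operatorname{Var}_{R_{s,a}}V}+\ell\Big)+2B\xi\\
&\le\sqrt{2\ell\operatorname{Var}_{R_{s,a}}V}+3B\xi\\
&\le\eta\operatorname{Var}_{R_{s,a}}V+b.
\end{aligned}
$$
The last line uses $\sqrt{2\ell x}\le\eta x+\frac12\sqrt{K\ell}$ and $3B\xi\le9\sqrt{K\ell}+48kSB\ell$. The bound does not depend on $\tau$, so (1) gives, for every policy $\pi$,
$$
|T_{\widehat P}^\pi V-T_P^\pi V|(s)\le\gamma\eta\sum_a\pi(a|s)\operatorname{Var}_{R_{s,a}}V+b.\tag{10}
$$

**Second step: compare twice.** An optimal policy $\pi^\star$ satisfies $V^\star=T_P^{\pi^\star}V^\star$. Inequality (10) and Lemma 2, with $R=\widehat P$, give
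$$
V^\star\le\widehat V^{\pi^\star}+\frac{4\eta K+2b}{1-\gamma}\le\widehat V^\star+\frac{4\eta K+2b}{1-\gamma}.
$$
By (3) and monotonicity, $\widehat V^\star\le T_{\widehat P}^{\widehat\pi}\widehat V^{\widehat\pi}+\varepsilon_{\rm opt}\le T_{\widehat P}^{\widehat\pi}\widehat V^\star+\varepsilon_{\rm opt}$. Inequality (10) and Lemma 2, now with $R=P$, give
$$
\widehat V^\star\le V^{\widehat\pi}+\frac{4\eta K+2b+2\varepsilon_{\rm opt}}{1-\gamma}.
$$
Adding the two bounds proves (5). ∎

### 9.3 Proof of the auxiliary lemmas

#### 9.3.1 Proof of Lemma 1

Let $M$ and $m\ge0$ be the maximum and minimum of $V_R^\pi$, with the minimum attained at $j$. Put $\kappa=\sigma/\sigma_{\max}$. The rows $(1-\kappa)R_{s,a}+\kappa e_j$ form an admissible kernel, so $M\le1+\gamma((1-\kappa)M+\kappa m)$. Hence $M-m\le1+\gamma(1-\kappa)(M-m)$. The claim follows because $1-\gamma(1-\kappa)\ge\max\{1-\gamma,\kappa\}$. ∎

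#### 9.3.2 Proof of Lemma 2

Choose admissible rows $Q_{s,a}$ attaining the minimum in $T_R^\pi V_R^\pi$. Let $Q$ be the stochastic matrix with rows $\sum_a\pi(a|s)Q_{s,a}$. Then
$$
V_R^\pi=(I-\gamma Q)^{-1}r_\pi,\qquad T_R^\pi V\le r_\pi+\gamma QV.
$$
Put $v=V-\min V\in[0,B]^S$ and $z=Qv^2-(Qv)^2\ge0$. With $c=(Qv)(s)$, (2) gives
$$
\sum_a\pi(a|s)\operatorname{Var}_{R_{s,a}}V\le\sum_a\pi(a|s)R_{s,a}(v-c)^2\le z(s)+\rho B^2.
$$
The hypothesis therefore yields
$$
(I-\gamma Q)V\le r_\pi+e,\qquad\text{where } e=\gamma\eta z+\eta\rho B^2+b\ge0.
$$
Since $\min V\ge0$, we also have $v-\gamma Qv\le1+e$. Using $x^2-y^2\le2x(x-y)$,
$$
(I-\gamma Q)v^2\le v^2-(\gamma Qv)^2-\gamma z\le2B(1+e)-\gamma z.
$$
Now add $2\eta v^2$ to $V$. Because $4\eta B\le1$, the variance $z$ cancels:
$$
(I-\gamma Q)(V+2\eta v^2)\le r_\pi+4\eta B+2e-2\gamma\eta z\le r_\pi+4\eta K+2b.
$$
Apply the nonnegative matrix $(I-\gamma Q)^{-1}$ and drop the term $2\eta v^2\ge0$. ∎

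#### 9.3.3 Proof of Lemma 3

Writing $y$ for the signed mass removed from $\nu$, we have
$$
G(\nu)=\max\Big\{yv:\ y\le\nu,\ \textstyle\sum_jy_j=0,\ \|y\|^p/p\le\tau^p/p\Big\}.
$$
The feasible point $y=0$ satisfies the only nonaffine constraint strictly. By Slater's condition, the last two constraints have optimal multipliers $\omega\in\mathbb R$ and $\lambda\ge0$. Define
$$
\varphi_j(t)=(v_j-\omega)t-\lambda w_j|t|^p/p,\qquad\psi_j(x)=\sup_{t\le x}\varphi_j(t).
$$
Weak duality gives $G(\nu')\le\lambda\tau^p/p+\sum_j\psi_j(\nu'_j)$ for every $\nu'$. Equality holds at $\nu'=\nu$, and each coordinate $y_j$ of an optimal $y$ attains $\psi_j(\nu_j)$.

Since $\varphi_j$ is concave, $\psi_j$ is concave on $[0,\infty)$, with derivative $(v_j-\omega-\lambda w_jx^{p-1})_+$. Its tangent bound at $\nu_j$ gives $G(\nu')-G(\nu)\le(\nu'-\nu)g$.

If $g_j>0$, then $\varphi_j$ is strictly increasing up to $\nu_j$, so $y_j=\nu_j$. The distribution $\nu-y$ thus vanishes on $\{g>0\}$, and (2) gives $\nu(g>0)\le\rho$.

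Finally, suppose $\omega<0$. Then every $\varphi_j$ is strictly increasing on $(-\infty,0]$, so $y\ge0$ and hence $y=0$. Complementary slackness gives $\lambda=0$, which forces $y=\nu$, a contradiction. ∎

#### 9.3.4 Proof of Lemma 4

Constant $v$ and $\tau=0$ are trivial cases. Otherwise, rescale so that $\min v=0$ and $\max v=1$. Define the deterministic envelope $\bar\mu_j=(\sqrt{\mu_j}+\sqrt\ell)^2$, and consider the sets
$$
\{j:\ v_j-\lambda w_j\bar\mu_j^{p-1}>c\},\qquad\lambda,c\in\mathbb R.\tag{11}
$$
These are the upper level sets of $S$ affine functions of $\lambda$. Such functions cross at no more than $\binom S2$ values of $\lambda$, so they take at most $S^2$ orders, ties included. Hence (11) contains at most $S^3$ nonempty sets.

Assume (8), and assume (9) for these sets and for all singletons. The failure probability is at most $(2S^3+2S+5)e^{-L}\le4S^3e^{-L}$. By (8), it remains to prove, for every $\tau$ and both orderings $(\nu,\nu')$ of $(\mu,\widehat\mu)$, that
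$$
G(\nu')-G(\nu)\le2\sqrt{\rho\ell}+\ell+16kS\ell.\tag{12}
$$

Take $g,\omega,\lambda$ from Lemma 3 at $\nu$, and put $f_j=(v_j-\omega-\lambda w_j\bar\mu_j^{p-1})_+$. The singleton bounds give
$$
\bar\mu_j-4\sqrt{\ell\bar\mu_j}\le\nu_j,\nu'_j\le\bar\mu_j.\tag{13}
$$
In particular, $0\le f\le g\le1$. We bound $(\nu'-\nu)f$ and $(\nu'-\nu)(g-f)$ separately.

For $u\ge0$, the set $\{f>u\}$ has the form (11). It lies inside $\{g>0\}$, so its $\nu$-mass is at most $\rho$. By (9),
$$
(\nu'-\nu)f=\int_0^1\big[\nu'(f>u)-\nu(f>u)\big]\,du\le2\sqrt{\rho\ell}+\ell.
$$

For $c\le1$, $\beta\ge0$ and $\theta\in[0,1]$, we have $(c-\theta\beta)_+-(c-\beta)_+\le(1-\theta)c_+\le1-\theta$, by convexity of the positive part. Taking $\theta=(\nu_j/\bar\mu_j)^{p-1}$ gives
$$
g_j-f_j\le1-(\nu_j/\bar\mu_j)^{p-1}\le k(1-\nu_j/\bar\mu_j).
$$
By (13), it follows that $(\nu'_j-\nu_j)(g_j-f_j)\le k(\bar\mu_j-\nu_j)^2/\bar\mu_j\le16k\ell$. Summing over $j$ and applying Lemma 3 proves (12). ∎

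## 10 Proof of Theorem 2

### 10.1 Construction of the hard instances

Here $\rho=\min\{1,\bar\sigma S^{1/q}\}$. Let $m\ge1$ be the largest integer with $m\le S/2$ and $\bar\sigma m^{1/q}\le1/2$. Set
$$
t=\tfrac12\bar\sigma(2m)^{1/q},\qquad d=\frac{2^{13}(1-\gamma)\varepsilon}B\le\frac1{2B},\qquad r_0=\frac{dB}{64}.
$$
Then $\rho/4\le t\le1/2$. For the lower bound, either $m=\lfloor S/2\rfloor$, so that $2m\ge S/2$, or maximality of $m$ gives $\bar\sigma(2m)^{1/q}>1/2$.

Split the states into a set $X$ of size $m$ and its complement $Y$. Choose a state $o\in X$ and a subset $Y_0\subseteq Y$ of size $m$. Write $u_X,u_{Y_0}$ for the uniform distributions on these sets. For $i\in\{0,1\}$, define $\mathcal M_i$ as follows.

- In $Y$, every action earns $1$ and stays in place.
- At $o$, one *risky* action earns $0$ and has transition $\theta_iu_{Y_0}+(1-\theta_i)e_o$, where $\theta_0=t$ and $\theta_1=t+d$.
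- Every other state-action pair in $X$ earns $r_0$ and moves to $o$.

Since $t\|u_X-u_{Y_0}\|=\bar\sigma$, the adversary may add $t(u_X-u_{Y_0})$ to the risky row and leave all other rows unchanged. Call this kernel $Q^i$.

The adversary cannot remove more than $t$ from $Y$ in the risky row. Removing mass $x>0$ from $Y$ adds $x$ to $X$ and removes at least $x$ from $Y_0$. By Hölder's inequality, this costs at least $2^{1/p}m^{-1/q}x=\bar\sigma x/t$ in norm.

### 10.2 Establishing the lower bound

Let $\alpha$ be the probability that a policy $\pi$ takes the risky action at $o$.

**Step 1: in $\mathcal M_0$, $\varepsilon$-optimality forces $\alpha\le1/64$.** Avoiding the risky action earns at least $r_0$ at every step, under any kernel. Under $Q^0$, the chain started at $o$ stays in $X$, and at each time it is at $o$ with probability at least $1-t\ge1/2$. Therefore
$$
V^\star(o)-V^\pi(o)\ge\frac{\alpha r_0}{2(1-\gamma)}=64\alpha\varepsilon.
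$$

**Step 2: in $\mathcal M_1$, $\varepsilon$-optimality forces $\alpha>1/64$.** Suppose $\alpha\le1/64$, and let $M=\max_XV^\pi$. Using $Q^1$ and Lemma 1, we get $M\le r_0+\gamma(M+\alpha dB)$. Hence
$$
V^\pi(o)\le\frac{dB}{32(1-\gamma)}=2^8\varepsilon.
$$

Now consider the policy that takes the risky action at $o$ and is uniform elsewhere, under any admissible kernel. Away from $o$, its averaged transition is within $\sigma$ of the nominal point mass, because $A^{-1}\sum_a\tau_a\le\sigma$ on $\Sigma$. The resulting chain has three properties:

- From $Y$, it stays in $Y$ with probability at least $1-\sigma$.
- From $o$, it enters $Y$ with probability at least $d$.
- From any state, it moves to $X\setminus\{o\}$ with probability at most $\max\{\sigma,\bar\sigma m^{1/q}\}\le1/2$.

Start at $o$, and let $a_n$ be the probability of being in $Y$ at time $n$. The probability of being at $o$ is at least $1/2-a_n$, so
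$$
a_{n+1}\ge(1-\sigma)a_n+d(1/2-a_n).
$$
Multiply by $\gamma^{n+1}$ and sum over $n$. Using $\gamma\ge1/2$, $1-\gamma\le1/B$, $\sigma\le2/B$ and $d\le1/B$, we obtain
$$
\sum_n\gamma^na_n\ge\frac{\gamma d}{2(1-\gamma)(1-\gamma+\gamma\sigma+\gamma d)}\ge\frac{dB}{16(1-\gamma)}=2^9\varepsilon.
$$
This holds for every admissible kernel, so $V^\star(o)\ge2^9\varepsilon$ and $\pi$ is not $\varepsilon$-optimal.

**Step 3: the instances cannot be distinguished.** They differ only in the risky row. Under (7), the Kullback–Leibler divergence between the two sample laws is
$$
N\,\mathrm{KL}\big(\mathrm{Ber}(t+d)\,\|\,\mathrm{Ber}(t)\big)\le\frac{Nd^2}{t(1-t)}\le\frac{8Nd^2}\rho\le\frac12.
$$
By Pinsker's inequality, their TV distance is at most $1/2$. Every estimator therefore satisfies
$$
\mathbb P_0(\alpha>1/64)+\mathbb P_1(\alpha\le1/64)\ge1/2.
$$
By Steps 1 and 2, it fails to be $\varepsilon$-optimal with probability at least $1/4$ in one of the two instances. ∎
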